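# The time–accuracy trade-off of indoor WLAN deployment under Helmholtz propagation

Claude

*Autonomous unpublished manuscript*

We study the joint choice of the locations, channels and clients of Access Points when the received powers come from the Helmholtz equation. We assume a bounded number of channels, a constant minimum signal-to-interference-plus-noise ratio, and polynomially bounded integer demands and capacities. For every floor plan on an $N\times N$ grid, we compute in time $\exp(\tilde O(N/\varepsilon))$ a deployment that costs no more than the optimum and satisfies the interference constraints up to a factor $1+\varepsilon$. Under the Exponential Time Hypothesis, this exponent is optimal up to logarithmic factors for $\varepsilon=N^{-\nu}/20$ and every rational $\nu\in[0,1]$. The algorithm extends to three dimensions and to the continuous equation with bounded coefficients. For grid models with passive materials, absorbing antennas, bounded data and a positive density of clients, we also obtain an efficient polynomial-time approximation scheme with the same slack.

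## 1 Introduction

Oustry, Le Tilly, Clausen, D'Ambrosio and Liberti [1] plan an indoor Wireless Local Area Network (WLAN) in two phases. They first solve the Helmholtz equation to obtain the signal strength between every two devices. They then solve a binary program, the OPTIMAL WLAN DEPLOYMENT (OWLD) problem, to place and configure the Access Points (APs). They prove that OWLD is NP-hard, observe optimality gaps above 80% on large instances, and call for exact methods that scale better.

In that work, the optimizer treats the signal strengths as arbitrary numbers. This paper determines how much it can gain from knowing that they come from a wave equation.

### 1.1 The state of the art

- *Site-specific planning.* Models with simulated or measured signals are mostly treated by integer programming and heuristics; see the survey in [1]. We know of no subexponential worst-case bound for them.
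- *Geometric path loss.* Link selection under constraints on the Signal-to-Interference-plus-Noise Ratio (SINR) has good approximation algorithms when signals decay as a power of the distance [2]. This excludes walls and reflections.
- *Arbitrary gains.* With an arbitrary gain matrix, link selection contains MAXIMUM INDEPENDENT SET [2]. Bodlaender and Halldórsson [3] interpolate between the two settings with a metricity parameter. The approximation ratio is exponential in this parameter, which depends on the environment.
- *Width parameters.* Dynamic programming solves integer programs of small branch-width [4] and, with a small constraint violation, mixed-integer programs of small treewidth [5]. Here the interference constraints are dense. The complex field has rank $O(N)$ across a cut, but for its squared modulus this only gives the trivial bound $O(N^2)$.
- *Degrees of freedom of waves.* The number of modes crossing a boundary is known to limit network capacity [6] and to govern the separability of Green's functions [7]. Its discrete counterpart underlies nested dissection [8].

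### 1.2 Positioning in relation with the state of the art

#### 1.2.1 Results

We call a deployment *$\varepsilon$-feasible* if it exceeds the interference limits by a factor at most $1+\varepsilon$ and satisfies all other constraints exactly. All results use the assumptions on channels, SINR and demands listed in the abstract (Assumption 1).

- **Algorithm (Theorem 6).** Let $w$ be the smallest cross-section of the building, in grid cells or, in the continuous model, at the scale of the shortest wavelength. Whatever the layout of the walls, an $\varepsilon$-feasible deployment of at most optimal cost can be found in time $\exp(\tilde O(w/\varepsilon))$. The algorithm reads neither the phases of the field nor the floor plan.
- **Matching lower bound (Theorem 3).** Under the Exponential Time Hypothesis (ETH), the exponent $N/\varepsilon$ is optimal on $N\times N$ grids up to logarithmic factors, from constant $\varepsilon$ down to $\varepsilon$ of order $1/N$. The hard instances use one dielectric, one very good conductor and device-dependent emission powers.
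- **Approximation scheme (Theorem 11).** In the grid model, assume also passive materials, absorbing antennas, bounded data and a positive density of clients. Then an $\varepsilon$-feasible deployment within $1+\varepsilon$ of the optimal cost can be found in polynomial time for fixed $\varepsilon$.

Up to logarithms, deployment with a constant slack is thus exponential in the *width* of the floor, while exact deployment is exponential in its *area*.

These statements take the received power to be the squared modulus of the field. The experiments of [1] use the modulus itself. For that convention we prove the upper bound $\exp(\tilde O(w/\varepsilon^2))$ and do not claim that it is tight.

#### 1.2.2 Techniques

The algorithm rests on a counting result. Across a cut of rank $s$, all possible deployments produce only $\exp(\tilde O(s/\varepsilon))$ interference patterns that differ by more than $1+\varepsilon$. Sketching a general positive semidefinite form in dimension $s$ requires $\Omega(s/\varepsilon^2)$ bits [9]. We do better because emitters and receivers come from lists known in advance. The proof combines leverage-score sampling [10], Maurey's empirical method [11] and a perceptron-type correction. The dynamic program trims its states in the manner of [12].

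The lower bound stores a bit in the relative sign with which an AP excites two waveguides. In this way $O(N)$ waveguides carry $N/\varepsilon$ bits, each readable at relative precision $\varepsilon$. The construction borrows Beneš routing [13], the classical crossover made of three additions, and the path expansion of inverse bipartite adjacency matrices [14].

### 1.3 Outline of the article

Section 2 bounds the rank of the field across the cuts of a building. Section 3 formulates the deployment problem. Section 4 proves the lower bound, and Section 5 presents the two algorithms.

## 2 The Helmholtz equation across a cut

### 2.1 Propagation models

The building is a box in dimension $m\in\{2,3\}$ with integer sides $N_1\ge\dots\ge N_m$, where $N_1\ge2$. It is divided into unit cells, and its *cross-section* is $w=N_2\cdots N_m$. A set $V$ of $n\ge3$ devices is placed in it, with $O(1)$ devices per cell.

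- *Discrete model.* Let $U$ be the adjacency matrix of the grid of cells. The finite difference matrix is $A=U+\operatorname{diag}(a_k)$, where the complex rational $a_k$ encodes the refractive index and the absorption of cell $k$. We only assume that $A$ is invertible, and we set $G=A^{-1}$. For $m=2$ this includes the scheme of [1].
- *Continuous model.* Let $\Omega$ be the open box and let $a$ be a measurable complex function with $|a|\le1$. This normalization makes the unit of length comparable to the shortest wavelength. We assume that the Dirichlet problem for $\Delta+a$ is well posed, and we let $G$ be its Green's function. The devices are distinct points of $\Omega$, and $G_{\max}\ge1$ is an upper bound on $\|G(x,\cdot)\|_{L^2(\Omega)}$ for $x\in V$.

In both cases $G$ is symmetric. Device $k$ has emission power $P_k\le P_{\max}$, and device $v\ne k$ receives from it the *gain*
$$p_{kv}=P_k\,|G(k,v)|^q. \tag{1}$$
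The exponent is $q=2$ for the physical power and $q=1$ for the convention of [1].

### 2.2 Dissecting the building

A *decomposition* of $V$ is a tree whose leaves are the devices and whose inner nodes have degree three. Each edge splits $V$ into two *sides*. The decomposition has *rank $s\ge1$ at tolerance $\eta$* if, for every side $Y$, there is a complex matrix $H$ of rank at most $s$ such that
$$\big|\,p_{kv}-|H_{kv}|^q\big|\le\eta\qquad\text{for all } k\in Y,\ v\notin Y. \tag{2}$$

We cut the building recursively at the integer coordinate nearest to the middle of the longest side of the current box. The devices within one cell are split arbitrarily. After removing empty branches and suppressing nodes of degree two, we obtain a decomposition of diameter $O(\log N_1)$, which we call the *dissection*.

Every cut fits in a rectangle of size $N_2\times\dots\times N_m$. The part of the boundary of a box that is interior to the building lies in at most $2m$ cuts. A split inside one cell has rank $O(1)$, so only the boxes need to be examined.

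### 2.3 Rank of the dissection

**Proposition 1.** *In the discrete model, if $e$ grid edges leave a set $R$ of cells, then the block of $G$ between $R$ and its complement has rank at most $2e$. Hence the dissection has rank $O(w)$ at tolerance $0$.*

*Proof.* Let $\Pi$ be the coordinate projection on $R$. We have
$$\Pi G(\mathrm{Id}-\Pi)=\Pi(\Pi G-G\Pi)=\Pi G\,(A\Pi-\Pi A)\,G,$$
and $A\Pi-\Pi A$ has $2e$ non-zero entries. The boxes of the dissection have $e=O(w)$. We take $H_{kv}=P_k^{1/q}G(k,v)$. □

The next proof adapts the Caccioppoli iteration of Bebendorf and Hackbusch [15]; see also [7]. We make no attempt to optimize the logarithmic factor.

**Proposition 2.** *In the continuous model, for every $\eta>0$, the dissection has rank $O\big(w\log^m(2+P_{\max}G_{\max}^4/\eta)\big)$ at tolerance $\eta$.*

*Proof.* Let $R$ be a box of the dissection. Let $S_t$ be the set of points of $\Omega$ at sup-distance less than $t$ from $\partial R\cap\Omega$. The set $S_4$ has volume $O(w)$ and contains $O(w)$ devices. Copying their rows and columns exactly adds $O(w)$ to the rank. We may thus restrict attention to devices $x\in R$ and $y\notin R$ that lie outside $S_4$. We write $u_x=G(x,\cdot)$.

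1. Let $\chi$ be an $O(1)$-Lipschitz function equal to $1$ on $R$ and to $0$ outside $R\cup S_1$. With the convention $(\Delta+a)u_x=\delta_x$, Green's identity gives
$$G(x,y)=b(u_x,u_y),\qquad b(u,v)=\int_{S_1}\nabla\chi\cdot(u\nabla v-v\nabla u).$$
The bilinear form $b$ has norm $O(1)$ on $H^1(S_1)$.

2. Let $\mathcal E\subset L^2(S_3)$ be the span of the restrictions of the $u_x$. Its elements solve the homogeneous equation and vanish on $\partial\Omega$. For an integer $k\ge1$ and $1+1/k\le t\le3$, Caccioppoli's inequality gives
$$\|\nabla u\|_{L^2(S_{t-1/k})}\le O(k)\,\|u\|_{L^2(S_t)}.$$
The same inequality holds for $u_y$.

3. Tile $S_3$ by cubes of side $1/(ck)$, where $c$ is a large integer constant. Let $\mathcal E_0\subseteq\mathcal E$ consist of the functions with zero mean on every cube. Its codimension is $O(wk^m)$. For $u\in\mathcal E_0$ and $t$ a multiple of $1/k$, step 2 and Poincaré's inequality on each cube give
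$$\|u\|_{L^2(S_{t-1/k})}\le\tfrac12\|u\|_{L^2(S_t)}.$$
We iterate from $S_3$ to $S_2$, then apply Caccioppoli's inequality between $S_2$ and $S_1$. This yields $\|u\|_{H^1(S_1)}\le O(2^{-k})\|u\|_{L^2(S_3)}$.

4. Let $\Pi$ be the orthogonal projection of $\mathcal E$ on the orthogonal complement of $\mathcal E_0$. The matrix $b(\Pi u_x,u_y)$ has rank $O(wk^m)$ and differs from $G(x,y)$ by $O(2^{-k}G_{\max}^2)$. Steps 1 and 2 also give $G(x,y)=O(G_{\max}^2)$.

The error in (2) is therefore $O(2^{-k}P_{\max}G_{\max}^4)$, and we choose $k$ to make it at most $\eta$. The opposite side follows from the symmetry of $G$. □

## 3 The deployment problem

We restate problem $(P)$ of [1] with labels in place of binary variables.

**Sets and parameters.** The devices are the clients $I$ and the candidate APs $J$. The set of channels is $\mathcal C$. Table 1 lists the other data, which are non-negative rationals. A pair $(i,j)\in I\times J$ is *allowed* if $\theta\le\min(K^d_{ij},K^u_{ij})$.

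| Notation | Meaning |
|---|---|
| $c_j$ | Cost of AP $j$ |
| $d_i$ | Demand of client $i$, upload plus download |
| $\gamma$ | Capacity of an AP |
| $\rho$ | Penalty per unit of unserved demand |
| $\theta>0$ | Ambient noise |
| $K^d_{ij},K^u_{ij}$ | Interference-plus-noise limits at $i$ and at $j$ when $j$ serves $i$ |

Table 1: Parameters

**Decision variables.** Each device is either off or has a label in $J\times\mathcal C$. An AP $j$ may only take labels $(j,c)$. A client $i$ may take a label $(j,c)$ if $(i,j)$ is allowed. The devices sharing a label form a *cluster*. A device *disturbs* $(j,c)$ if its label is $(j',c)$ with $j'\neq j$.

**Objective.** Minimize the cost of the APs that are on, plus $\rho d_i$ for each client $i$ that is off.

**Constraints.** For each client $i$ with label $(j,c)$:

- AP $j$ has label $(j,c)$, and the total demand of this cluster is at most $\gamma$.
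- The downlink and the uplink both work:
$$\theta+\sum_{k\text{ disturbs }(j,c)}p_{ki}\le K^d_{ij},\qquad \theta+\sum_{k\text{ disturbs }(j,c)}p_{kj}\le K^u_{ij}. \tag{3}$$

We write OPT for the optimal value. A deployment is *$\varepsilon$-feasible*, for $0<\varepsilon\le1$, if it satisfies the constraints with the right-hand sides of (3) multiplied by $1+\varepsilon$. When the limits come from Shannon's formula, as in [1], concavity of the logarithm shows that each served client then obtains at least a fraction $1/(1+\varepsilon)$ of its requested rates.

**Assumption 1.** *The number of channels is bounded by a constant. There is a constant $\sigma\in(0,1]$ such that $K^d_{ij}\le p_{ji}/\sigma$ for all $i,j$. In a common unit, the demands and $\gamma$ are positive integers bounded by a polynomial in $N_1$.*

The second condition says that a downlink needs an SINR of at least $\sigma$. The experiments of [1] have $|\mathcal C|=3$, $\sigma=\sqrt2-1$, $d_i=1$ and $\gamma=8$.

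**Precision of the input.** From now on we set $\eta=\varepsilon\theta/(48n^3)$. In the discrete model with $q=2$ the gains are rational and are given exactly. In the other cases, the instance is defined by rational gains within $\eta/2$ of (1).

## 4 Complexity results

We use ETH in the following form [16]: 3-SAT with $M$ clauses cannot be decided in time $2^{o(M)}$. Table 2 defines a promise problem for a fixed rational $\nu\in[0,1]$ and a fixed number of channels.

| Problem: | $(\mathrm{Gap}_\nu)$ |
|---|---|
| Instance: | A discrete $N\times N$ floor plan with $q=2$ and $a_k\in\{0,-\mathrm iN^{10}\}$; devices with powers $O(N^2)$; $K^d_{ij}=p_{ji}$, $K^u_{ij}=p_{ij}$, $d_i=\gamma=\rho=1$, $c_j=0$, $\theta=1/2$ |
| YES: | A feasible deployment serves all clients |
| NO: | No $\varepsilon$-feasible deployment serves all clients, for $\varepsilon=N^{-\nu}/20$ |

Table 2: Promise problem $(\mathrm{Gap}_\nu)$

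These instances satisfy Assumption 1. In the scheme of [1] with $\beta=1$, the value $a_k=0$ is a lossless material of refractive index 2. The other value is a very good conductor.

**Theorem 3.** *Under ETH, for every rational $\nu\in[0,1]$ and every fixed $|\mathcal C|\ge1$, problem $(\mathrm{Gap}_\nu)$ cannot be solved in time $2^{o(N^{1+\nu}/\log^4N)}$.*

YES instances have $\mathrm{OPT}=0$. The bound therefore applies to any algorithm that returns an $\varepsilon$-feasible deployment within any factor of the optimal cost. For $\nu=1$, it shows that enumerating all $\exp(\tilde O(N^2))$ labelings is essentially the best exact algorithm.

### 4.1 From signed networks to floor plans

A *signed network* is an acyclic digraph with a sign $e_{uv}=\pm1$ on each arc. Its *transfer* $T(a,b)$ is the sum, over all paths from $a$ to $b$, of the product of the signs. The system
$$\varphi_v=f_v+\sum_{u\to v}e_{uv}\varphi_u \tag{4}$$
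has the unique solution $\varphi_b=\sum_aT(a,b)f_a$.

A *layout of size $L$ and load $\Lambda$* places the nodes in an $L\times L$ array of tiles. Each arc must stay in a tile or join adjacent tiles, and each tile meets at most $\Lambda$ nodes and arcs.

**Lemma 4.** *Consider a signed network with at most two paths between any two nodes, a layout of size $L$ and load $\Lambda$, and disjoint node sets $I,J$. In polynomial time one can build an $N\times N$ floor plan with $L\le N=O(L\Lambda)$ and $a_k\in\{0,-\mathrm iN^{10}\}$, and place $I\cup J$ on distinct cells, so that*
$$G(j,i)=T(j,i)+O(N^{-6}),\qquad G(i,i')=O(N^{-6}),\qquad G(j,j')=O(N^{-6})$$
*for all $i,i'\in I$ and $j,j'\in J$.*

*Proof.*

1. *Drawing.* Replace each node by a binary in-tree, followed by an arc and a binary out-tree, all with positive signs. This preserves the transfers and the bound of two paths, and the load remains $O(\Lambda)$. Give each tile $O(\Lambda)$ horizontal and vertical tracks, a constant number of which are private to each node and arc. We obtain an orthogonal drawing of side $O(L\Lambda)$ in which arcs cross two at a time and at right angles.

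2. *Crossings.* Up to symmetry, one arc of a crossing runs from west to east and the other from south to north. Insert nodes $x,y,x',y'$ to the west, south, east and north of the crossing, and a node $z$ at its centre. Use positive arcs $x\to z$, $y\to z$, $z\to x'$, $z\to y'$ and negative arcs $y\to x'$, $x\to y'$. Each original arc keeps its sign on its first piece. The gadget is planar, and its equations give
$$\varphi_{x'}=\varphi_x+f_z+f_{x'},\qquad\varphi_{y'}=\varphi_y+f_z+f_{y'}.$$
The new digraph may have cycles. However, eliminating the new nodes returns the acyclic system with a modified right-hand side, so (4) remains uniquely solvable.

3. *A bipartite graph.* Split each node $v$ into a black vertex $v^-$ and a white vertex $v^+$, joined by an edge of weight $1$. Replace each arc $u\to v$ by an edge $u^+v^-$ of weight $-e_{uv}$. Around every node the incoming arcs are consecutive, so the result is planar, with degrees at most three. Its black-by-white weight matrix is the matrix of (4).

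4. *An induced subgrid.* Refine the drawing by a large constant factor. By local adjustments, put the black vertices on even cells and the white vertices on odd cells. Draw the edges as grid paths whose union is an induced subgraph, with cell set $W$, away from the border of the grid. Each path has odd length, and a small detour lengthens it by two. We can thus give it length $1$ or $3$ modulo $4$, according to whether its weight is $1$ or $-1$.

   The adjacency matrix of $W$ is
$$U_W=\begin{pmatrix}0&B\\B^{\mathsf T}&0\end{pmatrix},$$
where the square matrix $B$ has black rows and white columns. In the system $B\psi=f$, eliminating the interior of a path of length $2r+1$ leaves an edge of weight $(-1)^r$. Hence $B$ is invertible and $B^{-1}(i^+,j^-)=T(j,i)$.

   A unit source at any black cell becomes $O(1)$ sources of modulus one in the acyclic system. Each eliminated unknown is a signed sum of $O(1)$ remaining unknowns and source terms. All entries of $B^{-1}$ are therefore $O(1)$, and $\|U_W^{-1}\|=O(N^2)$.

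5. *Materials.* Set $a_k=0$ on $W$ and $a_k=-\mathrm iN^{10}$ on its complement $\bar W$. Since $U_{\bar W}$ is real symmetric, $\|(U_{\bar W}-\mathrm iN^{10})^{-1}\|\le N^{-10}$. The Schur complement of $A$ on $W$ thus differs from $U_W$ by at most $16N^{-10}$ in norm. It follows that $A$ is invertible and that the block of $G$ on $W$ is $U_W^{-1}+O(N^{-6})$.

We place each $j\in J$ at $j^-$ and each $i\in I$ at $i^+$. □

### 4.2 Local formulas

Let $Q=\{0,1\}^e$ with $e\ge2$. A *local formula* has variables $\xi_{k,z}\in\{\pm1\}$, indexed by one of $O(e)$ *layers* $k$ and a *site* $z\in Q$. It satisfies three conditions:

- Each clause has two or three literals, which lie in distinct layers.
- Each clause is attached to a site within Hamming distance one of the sites of its variables.
- Each site has $O(e)$ attached clauses.

**Lemma 5.** *A 3-SAT formula with at most $2^{e-2}$ clauses can be converted, in time $2^{O(e)}$, into an equisatisfiable local formula on $Q$.*

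*Proof.* Give each clause its own string $y\in\{0,1\}^{e-2}$, and place its three occurrences of variables at $00y$, $01y$ and $10y$. Let $\pi$ be a permutation of $Q$ that cyclically permutes the occurrences of each variable and fixes the other sites.

By Beneš' theorem [13], one can efficiently write $\pi=\pi_F\circ\dots\circ\pi_1$ with $F=2e-1$, where each permutation $\pi_k$ changes at most one bit of every string. We use layers $0,\dots,F+1$ and impose, with two clauses each, the equalities
$$\xi_{k,\pi_k(z)}=\xi_{k-1,z}\quad(1\le k\le F),\qquad \xi_{F,z}=\xi_{0,z},\qquad \xi_{F+1,z}=\xi_{0,z}.$$
We attach these clauses to $z$. An assignment of layer $0$ extends to a solution of the equalities exactly when it is constant on the cycles of $\pi$. Finally, we write the original clause $y$ on the variables $\xi_{0,00y}$, $\xi_{F,01y}$, $\xi_{F+1,10y}$ and attach it to $00y$. □

### 4.3 Proof of Theorem 3

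Take a 3-SAT formula with $M$ clauses, where $M$ is large. Let $\ell$ be the least integer such that $2^{\ell+\tau}\ge4M$, where $\tau=\max(2,\lfloor\nu\ell\rfloor)$, and set $t=2^\tau$. We apply Lemma 5 with $e=\ell+\tau$.

For $z\in Q$, let $\mathrm{row}(z)$ be its first $\ell$ bits and $\mathrm{col}(z)$ its last $\ell$ bits. Since $\tau\le\ell$, these two strings determine $z$. We put $z$ in tile $(\mathrm{row}(z),\mathrm{col}(z))$ of a $2^\ell\times2^\ell$ array. Every row and every column then holds exactly $t$ sites.

**The network.** Arcs are positive unless stated otherwise.

- *Buses.* For each layer $k$ and each $a\in\{0,1\}^\ell$, there is a row bus $R_{k,a}$. It starts with an in-tree that runs along row $a$ to tile $(a,a)$. It continues with an out-tree that runs along column $a$, and then along each row at Hamming distance at most one from $a$. The column buses $C_{k,a}$ are obtained by transposition.
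- *Variables.* The variable $\xi_{k,z}$ has one client and two APs of power $1$ in its tile, one AP for each value $x=\pm1$. The AP of value $x$ has an arc to this client, an arc into the in-tree of $R_{k,\mathrm{row}(z)}$, and an arc of sign $x$ into the in-tree of $C_{k,\mathrm{col}(z)}$.
- *Clauses.* A clause with $r$ literals has one client and one AP in the tile of its site, joined by an arc. This AP has power $P=2r(t+1)-2\le7t$. For each literal "$\xi_{k,z}=x_0$", the client receives an arc from the out-tree of $R_{k,\mathrm{row}(z)}$ and an arc of sign $-x_0$ from the out-tree of $C_{k,\mathrm{col}(z)}$. Both out-trees visit its tile because the formula is local.
- *Jammers.* There are $|\mathcal C|-1$ further clients and as many further APs, with powers $4^a\cdot7t$ for $1\le a<|\mathcal C|$. These APs feed the root of one out-tree that reaches every client of the instance.

Variable clients have power $5n$, and all other clients have power $1$.

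The load is $O(\ell^2)$. Since the literals of a clause lie in distinct layers, there are at most two paths between any two nodes. Lemma 4 gives a floor plan with $2^\ell\le N=O(2^\ell\ell^2)$. The number of devices and all powers are $O(N^2)$. Every signal and every interference sum is therefore within $0.01$ of its *ideal* value, obtained by dropping the errors $O(N^{-6})$. Ideally, clients do not interfere with clients, nor APs with APs.

**What a clause receives.** Suppose that exactly one AP of each variable is on, which defines an assignment. Consider a literal "$\xi_{k,z}=x_0$" of a clause. The transfer from the AP of value $x$ of $\xi_{k,z'}$ to the client of this clause is
$$\mathbf 1[\mathrm{row}(z')=\mathrm{row}(z)]-x\,x_0\,\mathbf 1[\mathrm{col}(z')=\mathrm{col}(z)].$$
For $z'=z$, its square is $0$ if the literal is true and $4$ otherwise. For the $2(t-1)$ other sites of the same row or column, its square is $1$, whatever the assignment. For the remaining sites it is $0$.

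If $f$ literals are false, the variable APs thus contribute $2r(t-1)+4f$. With the noise, the ideal total is
$$\text{at most }P-\tfrac32\ \text{ if the clause is satisfied},\qquad P+\tfrac52\ \text{ otherwise}. \tag{5}$$

**Correctness.**

- Suppose that the formula is satisfiable. Give each jammer AP one jammer client and a channel of its own. On the remaining channel, serve each variable client by the AP of its value, and each clause client by its own AP.

  The clause downlinks work by (5). At a variable AP, the ideal uplink signal is $5n$ and the ideal interference is at most $4n$. Every other link has ideal signal at least $1$ and no ideal interference. The deployment is feasible.

- Suppose that an $\varepsilon$-feasible deployment serves all clients. Switch off the APs without clients. Each remaining AP serves exactly one client, to which its transfer is non-zero, because the pair is allowed.

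  The jammer clients can only use the jammer APs, so all of these are on. Two of them cannot share a channel, since the client of the weaker one would fail. Any other client has a signal of at most $7t+0.01$ and cannot share a channel with a jammer. All other clusters therefore use one common channel.

  Each variable client is served by one of its two APs, which defines an assignment. These APs cause an ideal interference of at least $2r(t-1)\ge12$ at each clause client. A variable AP offers that client an ideal signal of at most $4$, so the client must use its own AP.

  Finally, $t\le4N^\nu$ gives $\varepsilon P\le1.4$, so $(1+\varepsilon)(P+0.01)<P+2.49$. By (5), every clause is satisfied.

Since $N^{1+\nu}=O(M\ell^4)$ and $\ell=O(\log N)$, an algorithm with the stated running time would decide 3-SAT in time $2^{o(M)}$. □

## 5 Solution algorithms

Running times omit a factor polynomial in the size of the input.

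**Theorem 6.** *Under Assumption 1, in either propagation model, a deterministic algorithm finds an $\varepsilon$-feasible deployment of cost at most OPT in time*
$$\exp\big(\tilde O(w/\varepsilon)\big)\ \text{ if }q=2,\qquad \exp\big(\tilde O(w/\varepsilon^2)\big)\ \text{ if }q=1.$$
*Here $\tilde O$ hides powers of $\log(N_1/\varepsilon)$ and, in the continuous model, of $\log(2+P_{\max}G_{\max}^4/\theta)$.*

### 5.1 Describing interference with few bits

Let $H\in\mathbb C^{X\times Y}$ have rank at most $s$, with $|X|,|Y|\le n$. A *colouring* is a map $g$ from a subset $S\subseteq X$ to $\{1,\dots,n\}$. We write
$$E_g(y,a)=\sum_{x:\,g(x)=a}|H_{xy}|^q,\qquad E_g(y)=\sum_{x\in S}|H_{xy}|^q.$$

**Lemma 7.** *For $0<\zeta\le1$, there is a family of $\exp\big(O(s\,\zeta^{-2/q}\log^2n)\big)$ functions that contains, for every colouring $g$, a function $f$ such that*
$$|f(y,a)-E_g(y,a)|\le\zeta\,E_g(y)\qquad\text{for all } y,a. \tag{6}$$

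*Proof.* We may assume that $s\le n$, that no row of $H$ indexed by $S$ is zero, and that $S\neq\emptyset$. We describe $f$ by a short list of items, each taken from a set of size $n^{O(1)}$ that does not depend on $g$.

Given positive scores $\tau_x$ on $S$ with sum at most $s$, set $m_x=\lceil n\tau_x/s\rceil$ and $\pi_x=m_x/\sum_{x'} m_{x'}$. The denominator is at most $2n$, so $\pi_x\ge\tau_x/(2s)$. A sample $x$ drawn from $\pi$ is recorded as the item $(x,g(x),\pi_x)$.

*Case $q=2$.* Fix a factorization $H_{xy}=v_y^*u_x$ with $u_x,v_y\in\mathbb C^s$. Let $\Gamma=\sum_{x\in S}u_xu_x^*$ and $\tau_x=u_x^*\Gamma^+u_x$, where $\Gamma^+$ is the pseudo-inverse. These scores sum to $\operatorname{rank}\Gamma\le s$.

1. *A coarse metric.* We use the matrix Chernoff bound [17, Theorem 1.1]. It applies to independent positive semidefinite matrices of order at most $s$ and norm at most $R$ whose expectations sum to the identity. Their sum has its spectrum in $[1/2,2]$, except with probability at most $2s\,e^{-1/(8R)}$.

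   Let $B$ be the average of $u_xu_x^*/\pi_x$ over $k$ independent samples. After normalizing by $\Gamma$ on its range, the bound applies with $R=2s/k$. Some list of $k=O(s\log n)$ samples thus gives $\Gamma/2\preceq B\preceq2\Gamma$.

   Put $\hat u_x=(B^+)^{1/2}u_x$ and $\hat v_y=B^{1/2}v_y$. These vectors are determined by the list. For $x\in S$ they satisfy
$$\hat v_y^*\hat u_x=H_{xy},\qquad|\hat u_x|^2\le2\tau_x,\qquad|\hat v_y|^2\le2E_g(y).$$

2. *Sampling emitters.* We work in the real Hilbert space of $n$-tuples of Hermitian matrices, with the Frobenius inner product. Let $e_a\otimes M$ denote the tuple with $M$ in position $a$ and zeros elsewhere. Define
$$Z=\sum_{x\in S}e_{g(x)}\otimes\hat u_x\hat u_x^*,\qquad Q_{y,a}=e_a\otimes\frac{\hat v_y\hat v_y^*}{|\hat v_y|^2}.$$
If $\hat v_y=0$, then $E_g(y)=0$, and we set $f(y,\cdot)=0$. Otherwise $\|Q_{y,a}\|=1$ and $E_g(y,a)=|\hat v_y|^2\langle Z,Q_{y,a}\rangle$.

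   For a sample $x$, the tuple $e_{g(x)}\otimes\hat u_x\hat u_x^*/\pi_x$ has mean $Z$ and norm at most $4s$. The average of $\lceil s/\zeta\rceil$ independent samples has expected squared error at most $16s\zeta$. We fix samples whose average $Z'$ satisfies $\|Z-Z'\|^2\le16s\zeta$.

3. *Correcting with receivers.* While some pair $(y,a)$ satisfies $|\langle Z-Z',Q_{y,a}\rangle|>\zeta/2$, add $\pm(\zeta/2)Q_{y,a}$ to $Z'$, with the sign of this inner product. Record the item $(y,a,\pm)$. Each correction lowers $\|Z-Z'\|^2$ by at least $\zeta^2/4$, so there are at most $64s/\zeta$ corrections.

At the end, $f(y,a)=|\hat v_y|^2\langle Z',Q_{y,a}\rangle$ satisfies (6). It is determined by $O(s\log n+s/\zeta)$ items.

*Case $q=1$.* We use the standard sampling from a well-conditioned basis [18]. By Auerbach's lemma, the span in $\ell_1(S)$ of the restricted columns of $H$ has a basis of at most $s$ unit vectors $b_1,b_2,\dots$ whose coordinate functionals have norm one. The scores $\tau_x=\sum_i|b_i(x)|$ sum to at most $s$, and $|H_{xy}|\le\tau_xE_g(y)$.

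For a sample $x$, the variable $|H_{xy}|\,\mathbf 1[g(x)=a]/\pi_x$ has mean $E_g(y,a)$. It lies in $[0,2sE_g(y)]$, so its variance is at most $2sE_g(y)^2$. By Bernstein's inequality and a union bound over $(y,a)$, the average over some list of $O(s\zeta^{-2}\log n)$ samples satisfies (6). □

### 5.2 Messages across a cut

We fix a decomposition of diameter $D\le n$ and of rank $s$ at tolerance $\eta$. We set
$$\delta=\frac{\varepsilon}{6D^2},\qquad\theta_0=\frac{\theta}{n-1},$$
so that $\eta\le\delta\theta_0/8$. The *message* of a labeling of a side $Y$ has three parts.

- The *profile* is defined, for $v\notin Y$ and $(j,c)\in J\times\mathcal C$, by
$$\Phi(v,j,c)=\theta_0|Y|+\sum_{k\in Y\text{ disturbs }(j,c)}p_{kv}.$$
- The *load* $L(j,c)$, for $j\notin Y$, is the total demand of the clients of $Y$ labelled $(j,c)$.
- The *limit* $K(j,c)$, for $j\notin Y$, is the least $K^u_{ij}$ over these clients, or $\infty$ if there are none.

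Two messages are *$h$-close* if they have the same loads and limits, and their profiles agree entrywise within a factor $(1+\delta)^h$.

The error in Lemma 7 is relative to the total received power. This total may be dominated by the receiver's own cluster, which does not count as interference. The next lemma removes this difficulty.

**Lemma 8.** *The labelings of a side $Y$ fall into $\exp\big(O(s\,\delta^{-2/q}\log^5n)\big)$ classes, such that the profiles within a class agree entrywise within a factor $1+\delta$.*

*Proof.* Let $H$ satisfy (2). Let $\tilde\Phi$ be the profile computed with $|H_{kv}|^q$ in place of $p_{kv}$. Both profiles are at least $\theta_0|Y|$ and they differ by at most $\eta|Y|$. They thus agree within a factor $1+\delta/8$.

Name the APs by binary strings of length $b=\lceil\log_2n\rceil$. For each channel $c$, position $t\le b$ and bit $e$, define a colouring $g_{c,t,e}$. Its domain consists of the devices of $Y$ with a label $(j',c)$ such that $j'_t=e$. The colour of such a device is the prefix $j'_1\dots j'_{t-1}$.

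We group the devices that disturb $(j,c)$ by the first position at which their AP differs from $j$. This gives
$$\tilde\Phi(v,j,c)=\theta_0|Y|+\sum_{t=1}^bE_{g_{c,t,1-j_t}}(v,\ j_1\dots j_{t-1}). \tag{7}$$
Every device in the domain of $g_{c,t,1-j_t}$ disturbs $(j,c)$. Hence $E_{g_{c,t,1-j_t}}(v)\le\tilde\Phi(v,j,c)$.

Apply Lemma 7 with $\zeta=\delta/(8b)$ to the $2b|\mathcal C|$ colourings. We define the class of the labeling to be the resulting tuple of functions. By (7), the class determines $\tilde\Phi$ up to a relative error $\delta/8$. Two profiles in one class therefore agree within a factor
$$\frac{(1+\delta/8)^3}{1-\delta/8}\le1+\delta.\qquad\square$$

Let $r=|\mathcal C|(1+\sigma^{-2})s$. A message is *admissible* if all its loads are at most $\gamma$ and at most $r$ of its limits are finite.

**Lemma 9.** *The restriction of a feasible deployment to any side $Y$ has an admissible message.*

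*Proof.* The loads are at most $\gamma$ by feasibility. If $\sigma<1/n$, then $r\ge n$ and the bound on the limits is trivial. We assume $\sigma\ge1/n$.

Fix a channel. Let $j_1,\dots,j_e\notin Y$ be the APs on this channel that serve a client of $Y$, and choose such clients $i_1,\dots,i_e$. Take $H$ satisfying (2) for the side $V\setminus Y$, and put $M_{ab}=H_{j_bi_a}$. The downlink constraint of $i_a$ gives
$$\sum_{b\ne a}|M_{ab}|^q\le\frac{|M_{aa}|^q}{\sigma}+2n\eta-\theta<\frac{|M_{aa}|^q}{\sigma}.$$
We can thus scale the rows so that $M_{aa}=1$. For either value of $q$, each row then has squared norm at most $1+\sigma^{-2}$. Since $M$ has rank at most $s$,
$$e^2=|\operatorname{tr}M|^2\le s\|M\|_F^2\le se(1+\sigma^{-2}).$$
Summing the resulting bound on $e$ over the channels proves the lemma. □

### 5.3 The dissection algorithm

A side $Y$ that is not a singleton is the disjoint union of two sides $Y_1,Y_2$, determined by the tree. Its *height* $h(Y)$ is $1+\max(h(Y_1),h(Y_2))$, and singletons have height $0$. All heights are at most $D$.

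The message of $Y$ is obtained from the messages $\mu_1,\mu_2$ of $Y_1,Y_2$ as follows: keep the indices outside $Y$, add the profiles, add the loads, and take the minimum of the limits. We denote the result by $\mu_1\oplus\mu_2$. Replacing both arguments by $h$-close messages gives an $h$-close result.

A labeling of $V$ is feasible exactly when each device $v$ passes the following *local test* against the message of $V\setminus\{v\}$.

- A client $v$ with label $(j,c)$ requires $\Phi(v,j,c)\le K^d_{vj}$.
- An AP $v$ requires $K(v,c')=\infty$ whenever its label is not $(v,c')$. If its label is $(v,c)$, it also requires $L(v,c)\le\gamma$ and $\Phi(v,v,c)\le K(v,c)$.

Algorithm 1 builds a dictionary $\mathcal D_Y$ of messages for every side $Y$. A *certificate* is a labeling of $V$ together with an entry $\mu_Y\in\mathcal D_Y$ for each side, such that:

1. $\mu_{\{v\}}$ is the message of the label of $v$;
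2. $\mu_Y$ is $2D$-close to $\mu_{Y_1}\oplus\mu_{Y_2}$ for every other side;
3. each $v$ passes its local test against $\mu_{V\setminus\{v\}}$, after the profile is divided by $(1+\delta)^D$.

**Algorithm 1** Procedure **Dissect**

```
1: for each side Y, by increasing height do
2:     if Y = {v} then
3:         D[Y] ← the messages of all labels of v, including "off"
4:     else
5:         D[Y] ← ∅
6:         for each μ1 in D[Y1] and μ2 in D[Y2] do
7:             μ ← μ1 ⊕ μ2
8:             if μ is admissible and 1-close to no entry of D[Y] then
9:                 add μ to D[Y]
10: return the labeling of a cheapest certificate
```

**Proposition 10.** *Under Assumption 1, given a decomposition of diameter $D$ and rank $s$ at tolerance $\eta$, Algorithm 1 returns an $\varepsilon$-feasible deployment of cost at most OPT. It runs in time $\exp\big(s\,\varepsilon^{-2/q}(D\log(n\gamma))^{O(1)}\big)$.*

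*Proof.*

- *Cost.* Take a feasible deployment. We show by induction that its message on each side $Y$ is $h(Y)$-close to an entry $\mu_Y\in\mathcal D_Y$. For singletons we take the message itself.

  Otherwise, $\mu_{Y_1}\oplus\mu_{Y_2}$ is $(h(Y)-1)$-close to the true message. It has the same loads and limits, so it is admissible by Lemma 9. It was therefore added to $\mathcal D_Y$ or is $1$-close to an entry. This completes the induction. The chosen entries satisfy conditions 1–3, so every feasible deployment has a certificate.

- *Feasibility.* Take any certificate. By conditions 1 and 2 and induction, the true message of its labeling on $Y$ is $2Dh(Y)$-close to $\mu_Y$. In particular, loads and limits are exact. By condition 3, the association and capacity constraints hold, and (3) holds up to the factor
$$(1+\delta)^{2D^2+D}\le e^{\varepsilon/2}\le1+\varepsilon.$$

- *Time.* Every dictionary entry is the message of an actual labeling of its side. Admissible messages have at most $(1+|\mathcal C|n^2(\gamma+1))^r$ combinations of loads and limits. By line 8, entries with the same loads and limits come from different classes of Lemma 8. Singleton dictionaries have $O(n)$ entries. All dictionary sizes therefore obey the stated bound, and lines 1–9 take time polynomial in these sizes.

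  For line 10, give each tree edge a state consisting of the entries of its two sides and, at a leaf, the label. Conditions 1 and 3 and the costs concern single leaf edges. Condition 2 concerns the three edges at an inner node. Dynamic programming on the tree thus finds a cheapest certificate in time polynomial in the number of states. □

*Proof of Theorem 6.* By Propositions 1 and 2, applied at tolerance $\eta/2$, the dissection has rank $\tilde O(w)$ at tolerance $\eta$ for the input gains. Both $D$ and $\log(n\gamma)$ are $O(\log N_1)$. Proposition 10 concludes the proof. □

The sketches of Lemma 7 are never computed. They only bound the sizes of the dictionaries.

### 5.4 An approximation scheme from energy conservation

If antennas absorb energy, the total power crossing a cut is at most proportional to the size of the cut. This allows the building to be treated tile by tile, as in separator-based schemes for planar graphs [19], even when the walls absorb nothing.

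**Assumption 2.** *The model is discrete with $q=2$, and:*

- *$\operatorname{Im}a_k\le0$ on all cells, and $\operatorname{Im}a_k\le-\alpha<0$ on the cells that hold a device;*
- *$P_{\max}/(\alpha^2\theta)$ is bounded by a constant;*
- *$c_j$, $d_i$, $\gamma$ and $\rho$ lie between positive constants;*
- *there are $\Omega(\mathrm{vol})$ clients, where $\mathrm{vol}=N_1\cdots N_m$.*

**Theorem 11.** *Under Assumptions 1 and 2, an $\varepsilon$-feasible deployment of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $\exp\big(\varepsilon^{1-2m}\log^{O(1)}(3/\varepsilon)\big)$, times a polynomial in the input size.*

*Proof.*

1. Let $F$ be a source supported on the set $S$ of device cells, and let $\Psi=GF$. Since $U$ is real symmetric,
$$\alpha\|\Psi_S\|^2\le-\operatorname{Im}(\Psi^*A\Psi)\le\|\Psi_S\|\,\|F\|.$$
With $O(1)$ devices per cell, the matrix $(G(k,v))_{k,v\in V}$ thus has norm $O(1/\alpha)$.

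2. Cut the building into tiles of side $\ell$, truncated at its border. Only $O(\mathrm{vol}/\ell)$ grid edges join different tiles. The squared Frobenius norm of a block is at most its rank times its squared norm. By Proposition 1 and step 1, the gains between devices of different tiles sum to
$$O\big(P_{\max}\mathrm{vol}/(\alpha^2\ell)\big)=O(\theta\,\mathrm{vol}/\ell).$$

3. Call a device *bad* if the gains it receives from other tiles sum to at least $\varepsilon\sigma\theta$. For a suitable $\ell=O(\varepsilon^{-2})$, there are at most $\varepsilon\,\mathrm{vol}$ bad devices.

4. In an optimal deployment, switch off every cluster that contains a bad device. This preserves feasibility and adds at most $\rho\gamma\varepsilon\,\mathrm{vol}$ to the cost. A client $i$ served by an AP $j$ of another tile is bad, since $p_{ji}\ge\sigma K^d_{ij}\ge\sigma\theta$. Each remaining cluster therefore lies in one tile.

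5. The algorithm leaves the bad devices off and applies Proposition 10 to the other devices of each tile. Tiles with fewer than three such devices are solved by enumeration. By Proposition 1, the dissection of a tile has rank $O(\ell^{m-1})$, which gives the running time.

By step 4, the union of the tile solutions costs at most $\mathrm{OPT}+O(\varepsilon\,\mathrm{vol})$. Each active device receives less than $\varepsilon\theta$ from other tiles, and the limits of allowed pairs are at least $\theta$. The union is thus $2\varepsilon$-feasible.

Finally, each client $i$ accounts for at least $d_i\min(\rho,\min_jc_j/\gamma)$ of the cost of any deployment, so $\mathrm{OPT}=\Omega(\mathrm{vol})$. Dividing $\varepsilon$ by a constant proves the theorem. □

## 6 Conclusion

Under Assumption 1 and ETH, deploying a WLAN on an $N\times N$ Helmholtz grid with slack $\varepsilon$ takes time exponential in $N/\varepsilon$, up to logarithmic factors, from constant slack down to slack of order $1/N$. The same cuts that make the simulation fast by nested dissection also limit the number of interference patterns the optimizer has to consider.

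These are worst-case results with large constants, and we have not tested the algorithms numerically. The lower bound concerns the discrete two-dimensional model with physical powers and a highly conductive material. Matching lower bounds remain open for the continuous equation, for three dimensions and for the convention $q=1$.
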